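# Lower bounds for linear-system algorithms built from quadratic identities between minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dodgson's condensation and the fraction-free solvers of Bareiss and Malaschonok obtain each new minor as a sum of products of two known minors, divided by a known minor. We prove that every algorithm of this form needs $\Omega(n^3)$ multiplications for a generic determinant of order $n$, when each sum is evaluated separately. If the identities are single-exchange Plücker relations, $\Omega(n^3)$ multiplications and divisions are needed even when products and partial sums are shared.

For two subclasses we find the optimum. With separately evaluated Plücker relations of row type, as in the methods named, the least number of multiplications for $n$ equations in $n$ unknowns is $(1/3+o(1))n^3$. With two products in each sum, Dodgson's determinant algorithm and Bareiss's solver use exactly the least possible number of steps.

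## 1. Introduction

A linear system over a commutative domain can be solved without fractions if all stored values are minors of its coefficient matrix. Methods of this kind have been improved several times. We ask how far such improvements can go.

Let $A=(a_{ij})$ be an $n\times m$ matrix, $m\ge n\ge2$. For $m>n$ it is the extended matrix of a system. Write $\delta^k$ for its corner minor of order $k$, and $\delta^k_{ij}$ for that minor with column $i$ replaced by column $j$. By Cramer's rule, the task is to compute
$$\delta^n\quad\text{and}\quad \delta^n_{ij},\qquad 1\le i\le n<j\le m. \tag{1}$$

Malaschonok [3] compared the methods of Dodgson [1] and Bareiss [2] with his forward and back-up method and his one-pass method. For $m=n+1$ they take about $cn^3$ multiplications and divisions, with $c=3/2,\ 3/2,\ 1,\ 2/3$. A later method has $c=7/12$, and a recursive one reduces the problem to matrix multiplication; see [4].

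**The class of algorithms.** Let the $a_{ij}$ be indeterminates over an arbitrary field $F$. Initially the known minors are the entries and the empty minor $1$. A *step* produces a minor $S$, not yet known, by an identity
$$S=(c_1P_1Q_1+\dots+c_\sigma P_\sigma Q_\sigma)/T, \tag{2}$$
where $P_i,Q_i,T$ are known minors and $c_i\in F\setminus\{0\}$. It counts as $\sigma$ multiplications, $\sigma-1$ additions and one division. A *minor algorithm* is a sequence of steps. For a method that chooses pivots by zero tests, we consider its run on the generic matrix.

Write $P=[R_P,C_P]$ for the minor with rows $R_P$ and columns $C_P$, and $\operatorname{ord}P$ for its order. Regard rows and columns as distinct indices. We identify $P$ with its *label*, the $n$-element set consisting of $C_P$ and the rows outside $R_P$. Up to sign, $P$ is the maximal minor of $(A\mid I_n)$ with this label. The single-exchange Plücker relations are
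$$S\,T=\sum_{a\in S\setminus T}\pm\,(S-a+b)\,(T+a-b),\qquad b\in T\setminus S\ \text{ fixed}, \tag{3}$$
$$S\,T=\sum_{b\in T\setminus S}\pm\,(S-a+b)\,(T+a-b),\qquad a\in S\setminus T\ \text{ fixed}. \tag{4}$$
For $T=1$ they are the expansions of $S$ along a row and along a column. We distinguish three subclasses:

1. A *Plücker algorithm* uses only steps (3) and (4).
2. A *row algorithm* uses only steps (3).
3. A *condensation algorithm* uses only steps with $\sigma=2$.

Dodgson's determinant algorithm and Bareiss's solver are condensation algorithms. They are also row algorithms, as are the forward and back-up method and the one-pass method. Put
$$G_n=\sum_{t=1}^{n-1}t^2=\frac{(n-1)n(2n-1)}6,\qquad G_{n,m}=G_n+n(n-1)(m-n).$$

**Theorem 1.** *Every minor algorithm that computes $\delta^n$ makes at least $G_n/402$ multiplications. If it is a Plücker algorithm, it makes at least $G_n/2$ additions, and the number of distinct products $P_iQ_i$ plus the number of steps is at least $G_n/24$.*

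**Theorem 2.** *Every Plücker algorithm that computes $\delta^n$ makes at least $\frac34G_n-nm$ multiplications. Every row algorithm that computes the minors (1) makes at least $G_{n,m}-nm$ multiplications. Some row algorithm computes them with $G_{n,m}+O(n^{3/2}m)$ multiplications and divisions.*

**Theorem 3.** *The least number of steps of a condensation algorithm for $\delta^n$ is exactly $G_n$. For $m>n$, the least number for the minors (1) is exactly $n(n-1)(2m-n-1)/2$. These minima are attained by Dodgson's and Bareiss's algorithms, respectively.*

**Earlier lower bounds.** Klyuyev and Kokovkin-Shcherbak [5] proved that Gaussian elimination is optimal among methods that operate on whole rows and columns. Demmel [6] gave bounds for matrix factorizations under restrictions on the data used for each result. A minor algorithm need not transform rows or produce a factorization, and it may pass through any minors. Distances measured in three-term Plücker relations have also been studied for clusters of minors [12], which is a different problem.

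Some restriction on the algorithm is necessary. Strassen's method [7] is subcubic, and Villard [8] reaches the cost of matrix multiplication over any commutative ring without division. Both multiply quantities that are not minors.

Our proofs examine the algorithm near a matrix of rank $\rho$, for every $\rho$. There $\delta^n$ becomes a generic determinant of order $n-\rho$, and only certain steps give new information about it. We use the Hessian of the determinant, a tool familiar from Mignon and Ressayre [9], and the trace argument for spaces of nilpotent matrices [10]. The upper bound in Theorem 2 is block elimination in the manner of [2, 4], and we claim no novelty for it.

## 2. The Form of One Step

Every minor is homogeneous in each row and each column. The terms of (2) whose multidegree differs from that of $ST$ therefore sum to zero, and we delete them. The labels of the remaining terms satisfy
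$$P_i\cap Q_i=S\cap T,\qquad P_i\cup Q_i=S\cup T.$$

Put $d=|S\setminus T|$. One exchange in a label changes the order by at most one. Hence the orders of all minors whose labels lie between $S\cap T$ and $S\cup T$ differ by at most $d$. Also $|R_S\setminus R_T|\le d$ and $|C_S\setminus C_T|\le d$.

Write $P_i=(S\setminus I_i)\cup J_i$, where $I_i\subseteq S\setminus T$ and $J_i\subseteq T\setminus S$ both have size $e_i$. Since $S$ is not yet known, we may assume $1\le e_i\le d/2$, after interchanging $P_i$ and $Q_i$ if necessary.

Consider the board $(S\setminus T)\times(T\setminus S)$. A cell $(a,b)$ is *marked* if some $P_i$ equals $S-a+b$. The *line* of an index consists of the $d$ cells containing that index. The *defect* $\Delta$ of the step is the least number of unmarked cells in a line. Steps (3) and (4) have $\sigma=d$ and $\Delta=0$.

**Lemma 1.** *Every step has $\sigma\ge d\ge2$ and $\Delta^2\le400\sigma$. If $e=\min e_i\ge2$, then $ed^2\le6\sigma$.*

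The proof is in the Appendix.

Transposing $A$ replaces labels by their complements. It interchanges the two kinds of lines, and also (3) and (4). We use transposed statements without repeating their proofs.

## 3. Minors near a Matrix of Rank $\rho$

Fix $0\le\rho<n$ and put $t=n-\rho$. Let $X,Y,E$ be matrices of new indeterminates, of sizes $n\times\rho$, $m\times\rho$ and $n\times m$. Put $K=F(X,Y)$ and $L=K(E)$. For sets of rows and columns define
$$U_R=\{u\in K^n:\operatorname{supp}u\subseteq R,\ u^TX=0\},\qquad V_C=\{v\in K^m:\operatorname{supp}v\subseteq C,\ Y^Tv=0\}.$$
Their dimensions are $(|R|-\rho)_+$ and $(|C|-\rho)_+$, where $s_+=\max(s,0)$.

For $P=[R,C]$ of order $k\ge\rho$, define its *leading form*
$$f_P(E)=\det\begin{pmatrix}E_{RC}&X_R\\Y_C^T&0\end{pmatrix}.$$
Row and column operations over $K$ show that $f_P$ is a nonzero constant times the determinant of the bilinear form $u^TEv$ on $U_R\times V_C$. For $k<\rho$ put $f_P=P(XY^T)$. In every case $f_P\in K[E]$ is nonzero and homogeneous of degree $(k-\rho)_+$.

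For $k\ge\rho$, a Schur complement and a rescaling of rows and columns give
$$P(XY^T+\varepsilon E)=\pm\det\begin{pmatrix}\varepsilon E_{RC}&X_R\\Y_C^T&-I_\rho\end{pmatrix}=\pm\varepsilon^{k-\rho}\det\begin{pmatrix}E_{RC}&X_R\\Y_C^T&-\varepsilon I_\rho\end{pmatrix}.$$
Thus, for all $k$,
$$P(XY^T+\varepsilon E)=\pm\varepsilon^{(k-\rho)_+}\bigl(f_P+O(\varepsilon)\bigr). \tag{5}$$

We write $f_P^\rho$ when $\rho$ varies. Let $x,y$ be the last columns of $X,Y$, and use the other columns at level $\rho-1$. The same calculation on the last border alone gives
$$f_P^{\rho-1}(xy^T+\varepsilon E)=\pm\varepsilon^{k-\rho}\bigl(f_P^\rho+O(\varepsilon)\bigr),\qquad k\ge\rho\ge1. \tag{6}$$

A step *crosses* $\rho$ if $\operatorname{ord}T<\rho<\operatorname{ord}S$. Each step crosses at most $d-1$ values.

**Lemma 2.** *If a step does not cross $\rho$, then either $f_S\in K$, or $f_Sf_T$ is an $F$-linear combination of the products $f_{P_i}f_{Q_i}$.*

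*Proof.* Suppose $\operatorname{ord}S>\rho$, so that $\operatorname{ord}T\ge\rho$. In (5), the product $ST$ has $\varepsilon$-order $\operatorname{ord}S+\operatorname{ord}T-2\rho$. Each $P_iQ_i$ has the same total degree as $ST$, and hence at least this $\varepsilon$-order. Compare coefficients. ∎

Let $|C|=|R|+1$ and $|R|\ge\rho$. The bordered matrix formed from $R,C$ now has one more column than rows. Its signed maximal minors form a kernel vector $(v,w)$, with
$$v_a=\pm f_{[R,C-a]},\qquad a\in C.$$
Extend $v$ by zeros outside $C$, and call it the *null vector* of $(R,C)$.

**Lemma 3.**

*(a) The vector $v$ lies in $V_C\otimes L$ and satisfies $u^TEv=0$ for all $u\in U_R$. At any $E'\in L^{n\times m}$ with $v(E')\ne0$, the vector $v(E')$ spans the solutions in $V_C\otimes L$ of the corresponding equations.*

*(b) Any $|C|-\rho$ of the coordinates $v_a$, $a\in C$, express all the others linearly over $K$.*

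*(c) For each row $r\notin R$ there is $u\in U_{R+r}$ with $f_{[R+r,C]}=u^TEv$.*

*Proof.* The kernel equations are $Y^Tv=0$ and $E_{RC}v+X_Rw=0$. The second is solvable for $w$ exactly when $U_R$ annihilates $Ev$. If $v(E')\ne0$, the bordered matrix has full row rank at $E'$, so its kernel is a line. This proves (a).

Part (b) holds because every minor of $Y$ of order $\rho$ is nonzero.

For (c), expansion along row $r$ gives $f_{[R+r,C]}=\pm(Ev+Xw)_r$. Since $X_R$ has rank $\rho$, we can choose $u\in U_{R+r}$ with $u_r$ equal to this sign. Then $f_{[R+r,C]}=u^T(Ev+Xw)=u^TEv$. ∎

**Lemma 4.** *Let a step cross $\rho$, and let $b\in T\setminus S$. Put $(R,C)=(R_S-b,\,C_S)$ if $b$ is a row, and $(R,C)=(R_S,\,C_S+b)$ if $b$ is a column. If the line of $b$ has $\Delta$ unmarked cells, then all but at most $\operatorname{ord}T+\Delta$ of the minors $[R,C-a]$ are known before the step. Moreover, $S=[R+b,C]$ in the first case and $S=[R,C-b]$ in the second.*

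*Proof.* Every $a\in C\setminus C_T$ belongs to $S\setminus T$, and $S-a+b=[R,C-a]$. ∎

For $N\in L^{n\times m}$, let $D_Nf$ be the derivative of $f$ at $E$ in the direction $N$. Let $D_ND_Mf$ be the second derivative, with both directions held fixed.

Fix bases of $U_{\{1,\dots,n\}}$ and $V_{\{1,\dots,n\}}$, and let $\bar N$ be the $t\times t$ matrix of the form $u^TNv$ on these spaces. The map $N\mapsto\bar N$ is onto, and $f_{\delta^n}$ is a nonzero constant times $\det\bar E$.

**Lemma 5.** *Let $f=f_{\delta^n}$. Suppose subspaces $\mathcal N,\mathcal M\subseteq L^{n\times m}$ satisfy $D_Nf=D_ND_Mf=0$ for all $N\in\mathcal N$ and $M\in\mathcal M$. Then $\dim\bar{\mathcal N}+\dim\bar{\mathcal M}\le t^2$. In particular, if this holds with $\mathcal M\supseteq\mathcal N$, then $\operatorname{codim}\mathcal N\ge t^2/2$.*

*Proof.* With $B=\bar E^{-1}$ we have
$$D_Nf=f\operatorname{tr}(B\bar N),\qquad D_ND_Mf=f\bigl(\operatorname{tr}(B\bar N)\operatorname{tr}(B\bar M)-\operatorname{tr}(B\bar NB\bar M)\bigr).$$
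So $\bar{\mathcal N}$ and $\bar{\mathcal M}$ are orthogonal for the nondegenerate form $\operatorname{tr}(B\bar NB\bar M)$. ∎

## 4. Evaluation of Arbitrary Minor Algorithms

Let $1\le\rho<n$. A subspace $\mathcal N\subseteq L^{n\times m}$ *freezes* a minor $P$ if $f_P(E+N)=f_P(E)$ for all $N\in\mathcal N$. Since $L$ is infinite, the first and second derivatives of $f_P$ along $\mathcal N$ then vanish. We count the linear equations on $N$ needed to keep all known minors frozen.

**Lemma 6.**

*(a) Let $|C|=|R|+1$ and $|R|\ge\rho$. If $\mathcal N$ freezes $q\ge1$ of the minors $[R,C-a]$, then $(|C|-\rho-q)_+$ further equations suffice to freeze them all. One more equation freezes a given minor $[R+r,C]$.*

*(b) Suppose the labels $P,P'$ differ by one exchange and $\mathcal N$ freezes $P$. Then $(\max(\operatorname{ord}P,\operatorname{ord}P')-\rho)_+$ further equations suffice to freeze $P'$.*

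*Proof.* (a) Let $v$ be the null vector. On $\mathcal N$, the vector $D_Nv$ has $q$ prescribed zero coordinates in $C$. By Lemma 3(b), at most $(|C|-\rho-q)_+$ equations give $D_Nv=0$. Differentiating $u^TEv=0$ then gives $u^TNv(E)=0$ for all $u\in U_R$.

Thus $v(E)$ solves the equations of Lemma 3(a) at $E+N$. A frozen coordinate shows that $v(E+N)\ne0$, so $v(E+N)=\mu v(E)$ for some $\mu$. The same coordinate gives $\mu=1$. By Lemma 3(c), the change in $f_{[R+r,C]}$ is now the linear form $u^TNv(E)$, which we set to zero.

(b) We may assume $\operatorname{ord}P'>\rho$. Up to transposition, both minors are among $[R,C-a]$, $a\in C$, and $[R+r,C]$, for one pair $(R,C)$ with $|R|\ge\rho$. Let $R'=R_P\cup R_{P'}$, and impose the $|R'|-\rho$ equations
$$u^TNv(E)=0,\qquad u\in U_{R'}.$$
Since $f_P(E+N)\ne0$, we have $v(E+N)\ne0$, and again $v(E+N)=\mu v(E)$. By Lemma 3(c) and the imposed equations, passing from $E$ to $E+N$ multiplies both $f_P$ and $f_{P'}$ by $\mu$. Hence $\mu=1$. ∎

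**Proof of Theorem 1.** For each $\rho=1,\dots,n-1$, start with $\mathcal N=L^{n\times m}$, which freezes the initial minors. Follow the algorithm, adding equations to freeze each new minor. By Lemma 2, a step needs equations only if it crosses $\rho$.

The *charge* of a step is the number of equations it needs, summed over all $\rho$. At the end $\delta^n$ is frozen. By Lemma 5,
$$\text{total charge}\ \ge\ \sum_{\rho=1}^{n-1}(n-\rho)^2/2=G_n/2. \tag{7}$$

Consider a step with $k=\operatorname{ord}S$, $l=\operatorname{ord}T$ and $h=k-l\ge2$. Recall that $h\le d$.

*Case $h>\Delta$.* Up to transposition, the line of some $b\in T\setminus S$ has $\Delta$ unmarked cells. For the pair in Lemma 4, at least $|C|-l-\Delta\ge1$ of the minors $[R,C-a]$ are frozen. By Lemmas 6(a) and 1, the charge is at most
$$\sum_{\rho=l+1}^{k-1}\bigl(1+(l+\Delta-\rho)_+\bigr)\le d-1+\Delta^2/2\le201\sigma. \tag{8}$$

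*Case $h\le\Delta$.* Let $e=\min e_i$. Join the corresponding $P_i$ to $S$ by $e$ exchanges, and apply Lemma 6(b) to each. All orders on this path are at most $k+e$. So the charge is at most
$$\sum_{\rho=l+1}^{k-1}e(k+e-\rho)=e(h-1)(h/2+e).$$
For $e=1$ this is at most $\Delta^2/2+d\le201\sigma$. For $e\ge2$ it is at most $ed^2\le6\sigma$.

Now (7) gives $\sum\sigma\ge G_n/402$. In a Plücker step $\Delta=0$, so (8) bounds the charge by $\sigma-1$. This proves the bound on additions.

It remains to count distinct products in a Plücker algorithm. Group the steps by the pair $(S\cap T,\,S\cup T)$. Suppose a group has $\nu$ steps, whose identities contain $p$ distinct products, including the products $ST$. By (8), its charge is at most $\nu d$.

We can also arrange that its charge is at most $d^3$. The group crosses fewer than $d$ values of $\rho$. For each of them, take the first step of the group crossing it, and require $u^TNv=0$ on $U_{R_S\cup R_T}\times V_{C_S\cup C_T}$. Since $\operatorname{ord}T<\rho$, these are fewer than $d^2$ equations. They freeze every minor of the group.

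Associate with a step (3) the set $(S\setminus T)+b$, and with a step (4) the set $(T\setminus S)+a$. Its $d$-element subsets $B$ give exactly the products in the identity, whose factors have labels $(S\cap T)\cup B$ and $(S\cup T)\setminus B$. All these factors are known after the step, so different steps give different sets. Each product corresponds to at most two sets $B$.

We use Lovász's form of the Kruskal–Katona theorem [11]: a family of $\nu=\binom{s}{d+1}$ sets of size $d+1$, with real $s\ge d+1$, contains at least $\binom sd$ subsets of size $d$. If $s\le d+3$, then $\binom sd=\nu(d+1)/(s-d)\ge\nu d/3$. Otherwise $\binom sd\ge\binom{d+3}{3}\ge d^3/6$. Hence
$$\min(\nu d,d^3)\le12p.$$
Summing over the groups and using (7) gives $\sum p\ge G_n/24$. Different groups have different products, and each step contributes one product $ST$. ∎

## 5. Evaluation of Plücker Algorithms: the Leading Constant

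Fix a Plücker algorithm that computes $\delta^n$, and let $\mathcal P$ be the set of minors known at its end. Write $\mathrm df$ for the differential with respect to $E$. At level $\rho$, define
$$g_\rho=\dim_L\operatorname{span}\{\mathrm df_P:P\in\mathcal P\},$$
$$w_\rho=\dim_L\operatorname{span}\{\mathrm df_P\otimes u:P\in\mathcal P,\ \operatorname{ord}P>\rho,\ u\in U_{R_P}\}.$$

For $\rho\ge1$, call a pair $(R,C)$ with $|C|=|R|+1$ and $|R|\ge\rho$ *available* if all but at most $\rho-1$ of the minors $[R,C-a]$ belong to $\mathcal P$. Let $Z_\rho$ be the span of the linear forms
$$N\mapsto u^TNv,$$
where $v$ is the null vector of an available pair $(R,C)$ and $u\in U_R$. Put $z_\rho=\dim Z_\rho$. Define $w'_\rho$, $Z'_\rho$, $z'_\rho$ by transposition.

**Lemma 7.** *Both $w_0$ and $w'_0$ are at most $nm+\sum\sigma$.*

*Proof.* At level $0$ we have $f_P=P(E)$, and
$$w_0=\sum_{r=1}^n\dim\operatorname{span}\{\mathrm dP:P\in\mathcal P,\ r\in R_P\}.$$
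Before the first step this sum equals $nm$. If $r\in R_S\cap R_T$, every minor in the step contains row $r$. Differentiating (2) shows that the summand for $r$ does not change. So the step adds at most $|R_S\setminus R_T|\le\sigma$ to the sum. ∎

**Lemma 8.** *For $1\le\rho<n$ we have $w_{\rho-1}\ge w_\rho+g_\rho+z_\rho$ and $w'_{\rho-1}\ge w'_\rho+g_\rho+z'_\rho$.*

*Proof.* Let $x,y$ be as in (6), and let $\partial$ be the differential with respect to both $E$ and $y$. Over the field $L$ of level $\rho$, put
$$W=\operatorname{span}\{\partial f_P^\rho\otimes u:P\in\mathcal P,\ \operatorname{ord}P>\rho,\ u\in U^{\rho-1}_{R_P}\}.$$

By the chain rule, $\partial\bigl(f_P^{\rho-1}(xy^T+\varepsilon E)\bigr)$ is obtained from $\mathrm df_P^{\rho-1}$ by the field embedding $E\mapsto xy^T+\varepsilon E$, followed by a linear map independent of $P$. Hence the tensors $\partial\bigl(f_P^{\rho-1}(xy^T+\varepsilon E)\bigr)\otimes u$ have rank at most $w_{\rho-1}$. Divide each by its power of $\varepsilon$ in (6) and put $\varepsilon=0$. The rank cannot increase, so $\dim W\le w_{\rho-1}$.

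For a differential form $\omega$, let $\omega_E$ be its part in $\mathrm dE$. The map $\omega\otimes u\mapsto(u^Tx)\,\omega_E$ has rank $g_\rho$ on $W$, because $u^Tx$ does not vanish identically on any $U_{R_P}^{\rho-1}$ that occurs. Its kernel contains
$$W^\circ=\operatorname{span}\{\partial f_P^\rho\otimes u:P\in\mathcal P,\ \operatorname{ord}P>\rho,\ u\in U^\rho_{R_P}\}.$$
The map $\omega\otimes u\mapsto\omega_E\otimes u$ has rank $w_\rho$ on $W^\circ$. It remains to show that its kernel has dimension at least $z_\rho$.

Let $(R,C)$ be available with $|R|>\rho$, and let $v$ be its null vector. (If $|R|=\rho$, then $U_R^\rho=0$.) By adding to $y$ a combination of the first $\rho-1$ columns of $Y$, we obtain a vector $y'$ with $y'_a=0$ at every $a\in C$ such that $[R,C-a]\notin\mathcal P$. This is possible because there are at most $\rho-1$ such positions. Differentiating $Y^Tv=0$ gives
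$$\sum_{a\in C}y'_a\,\partial v_a=-v^T\mathrm dy.$$
Only minors of $\mathcal P$ with row set $R$ occur on the left. Thus $(v^T\mathrm dy)\otimes u\in W^\circ$ for all $u\in U_R^\rho$. These tensors have no part in $\mathrm dE$, and they span a space of dimension $z_\rho$. ∎

**Lemma 9.** *For $1\le\rho<n$ and $t=n-\rho$ we have $g_\rho\ge t^2/2$ and $g_\rho+z_\rho+z'_\rho\ge t^2$. For a row algorithm that computes all the minors (1),*
$$g_\rho+z_\rho\ge t^2+2t(m-n).$$

*Proof.* Let $\mathcal N$ be the common kernel of the forms $\mathrm df_P$, $P\in\mathcal P$. Let $\mathcal M$ be the common kernel of $Z_\rho+Z'_\rho$, or of $Z_\rho$ alone for a row algorithm.

If $N\in\mathcal N$ and $(R,C)$ is available, then $D_Nv=0$ by Lemma 3(b). Differentiating $u^TEv=0$ gives $u^TNv=0$ for $u\in U_R$. With the transposed statement, this shows $\mathcal N\subseteq\mathcal M$.

We prove by induction along the algorithm that
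$$D_ND_Mf_P=0\qquad(P\in\mathcal P,\ N\in\mathcal N,\ M\in\mathcal M). \tag{9}$$
The initial leading forms are constant. For a step that does not cross $\rho$, differentiate the relation of Lemma 2 twice and use that all $D_Nf_P$ vanish.

Consider a step (3) that crosses $\rho$. Its pair $(R,C)$ from Lemma 4 is available, since $\operatorname{ord}T\le\rho-1$. By Lemma 3(b), the coordinates of $v$ are $K$-linear combinations of earlier leading forms. Therefore $D_Nv=D_ND_Mv=0$. This proves (9) for $S$ if $b$ is a column.

If $b$ is a row, then $f_S=u^TEv$ by Lemma 3(c), so
$$D_Nf_S=u^TNv,\qquad D_ND_Mf_S=u^TN\,D_Mv.$$
For $u'\in U_R$ we have $u'^TMv=0$, and hence $u'^TE\,D_Mv=0$. By Lemma 3(a), $D_Mv=\mu v$ for some $\mu\in L$. Thus $D_ND_Mf_S=\mu D_Nf_S=0$. Steps (4) are treated by transposition, and (9) follows.

Lemma 5 now gives $\dim\bar{\mathcal N}+\dim\bar{\mathcal M}\le t^2$, and the first two assertions follow.

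Suppose all the minors (1) are computed. For each $j>n$, the pair consisting of all rows and the columns $1,\dots,n,j$ is available. Let $v^{(j)}$ be its null vector. As $u$ runs through a basis of $U_{\{1,\dots,n\}}$, we obtain $t(m-n)$ forms $u^TNv^{(j)}$ that vanish on both $\mathcal N$ and $\mathcal M$. Since $v^{(j)}_j\ne0$, these forms together with the entries of $\bar N$ are linearly independent. Hence
$$\operatorname{codim}\mathcal N+\operatorname{codim}\mathcal M\ge2t(m-n)+2t^2-\dim\bar{\mathcal N}-\dim\bar{\mathcal M}\ge2t(m-n)+t^2.$$
For a row algorithm the left side is $g_\rho+z_\rho$. ∎

**Proof of Theorem 2.** Lemmas 7 and 8 give
$$nm+\sum\sigma\ge\sum_{\rho=1}^{n-1}(g_\rho+z_\rho),\qquad nm+\sum\sigma\ge\sum_{\rho=1}^{n-1}(g_\rho+z'_\rho).$$
By Lemma 9, the two right sides add up to at least $\frac32G_n$. For a row algorithm that computes (1), the first is at least $G_{n,m}$. This proves both lower bounds.

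For the upper bound, let $a^{k+1}_{ij}$ be the minor obtained by bordering $\delta^k$ with row $i$ and column $j$. Put $h=\lceil\sqrt n\,\rceil$. Suppose $\delta^k$ and all $a^{k+1}_{ij}$ with $i,j>k$ are known, as they are for $k=0$. Let $k'=\min(k+h,n)$.

For $s=k+1,\dots,k'-1$, apply Bareiss's steps inside the strip of rows $k+1,\dots,k'$:
$$a^{s+1}_{ij}=(\delta^sa^s_{ij}-a^s_{is}a^s_{sj})/\delta^{s-1},\qquad s<i\le k',\ j>s, \tag{10}$$
$$\delta^{s+1}_{pj}=(\delta^{s+1}\delta^s_{pj}-a^{s+1}_{s+1,j}\delta^s_{p,s+1})/\delta^s,\qquad k<p\le s,\ j>s+1. \tag{11}$$
Here $\delta^s_{sj}=a^s_{sj}$. Then, for $i,j>k'$, compute
$$a^{k'+1}_{ij}=\Bigl(\delta^{k'}a^{k+1}_{ij}-\sum_{p=k+1}^{k'}a^{k+1}_{ip}\delta^{k'}_{pj}\Bigr)\Big/\delta^k. \tag{12}$$
Repeat with $k'$ in place of $k$. After the last strip, use the back-up procedure of [3]:
$$\delta^n_{ij}=\Bigl(\delta^na^i_{ij}-\sum_{p=i+1}^na^i_{ip}\delta^n_{pj}\Bigr)\Big/\delta^i,\qquad i=n-1,\dots,1,\ j>n. \tag{13}$$
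Minors already known are skipped.

Formulas (10) and (11) are three-term relations, which have the form (3). Formula (12) is (3) with $b$ the row $i$, and (13) is (3) with $b$ the column $i$.

Steps (10) and (11) take $O(nhm)$ multiplications and divisions in all. Steps (12) take at most
$$(1+2/h)\sum_{s=1}^{n-1}(n-s)(m-s)=(1+2/h)\bigl(G_n+(m-n)n(n-1)/2\bigr).$$
Steps (13) take at most $(m-n)n(n-1)/2+O(nm)$. The total is $G_{n,m}+O(n^{3/2}m)$. ∎

## 6. Optimality of Dodgson's and Bareiss's Algorithms

**Proof of Theorem 3.** By Lemma 1, every step of a condensation algorithm has $d=2$.

*The determinant.* Fix $1\le\rho<n$. A step crossing $\rho$ has $\operatorname{ord}S=\rho+1$ and $\operatorname{ord}T=\rho-1$. It crosses no other value, and $f_S$ is a linear form in $E$. By Lemma 2, these linear forms generate over $K$ a field containing $f_{\delta^n}$.

Suppose there are fewer than $t^2$ of them. Then they all vanish at some $N\in K^{n\times m}$ with $\bar N\ne0$, and so $D_N\det\bar E=0$. This is impossible, because the cofactors of a generic matrix are linearly independent.

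Hence at least $(n-\rho)^2$ steps cross $\rho$, and there are at least $G_n$ steps. Dodgson's algorithm on the square matrix has exactly $(n-\rho)^2$ steps crossing $\rho$, for each $\rho$, and no others.

*The system.* Take two columns $a,b$, at least one of them among the first $n$. Replace column $a$ by column $b$ plus $\varepsilon w$, where $w$ is a vector of new indeterminates. Let $K'$ be the field generated over $F$ by the entries outside column $a$.

A minor containing both columns becomes $\varepsilon$ times a nonzero linear form in $w$ over $K'$. Every other minor has a nonzero constant term in $K'$. Denote the leading coefficient of $P$ by $\ell_P$.

Assign to $\{a,b\}$ the steps with $S\setminus T=\{a,b\}$. Consider any other step in which $S$ contains both columns. Then $T$ contains one or both of them. In each product $ST$, $P_1Q_1$, $P_2Q_2$, the number of factors containing both columns is accordingly one or two. All three products thus have the same $\varepsilon$-order, and $\ell_S$ is a rational function of earlier leading coefficients. It follows that the leading coefficients of all known minors generate a field whose transcendence degree over $K'$ is at most the number of assigned steps.

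Choose $j>n$ such that $a,b\in C=\{1,\dots,n,j\}$. Up to sign, the outputs (1) include the $n-1$ maximal minors with columns $C-i$, where $i\in C\setminus\{a,b\}$. Their leading coefficients are proportional to distinct coordinates of $w$ in the basis formed by the columns $C-a$. They are algebraically independent, so at least $n-1$ steps are assigned to $\{a,b\}$.

No step is assigned to two pairs. The number of steps is therefore at least
$$(n-1)\left(\binom n2+n(m-n)\right)=\frac{n(n-1)(2m-n-1)}2.$$
Bareiss's solver consists of (10) and (11) with $k=0$ and $k'=n$. It has $\sum_{s=1}^{n-1}\bigl((n-s)(m-s)+s(m-s-1)\bigr)$ steps, which equals this bound. ∎

In a condensation step crossing $\rho$, all four factors have order $\rho$. So Dodgson's algorithm is optimal among condensation algorithms for the determinant under any nonnegative operation times that depend only on the orders of the operands. This includes the time models used for polynomial rings in [3].

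## Conclusion

For $n$ equations in $n$ unknowns, the leading terms of the number of multiplications are as follows.

| Class of algorithms | Lower bound | Attained |
|---|---|---|
| condensation | $n^3$ | $n^3$ (Bareiss) |
| row | $n^3/3$ | $n^3/3$ (block elimination) |
| Plücker | $n^3/4$ | $n^3/3$ |
| all minor algorithms | $n^3/1206$ | $n^3/3$ |

The improvements on Bareiss's solver in [3] required sums of more than two products. With row relations such improvements stop at $n^3/3$, and no choice of separately evaluated quadratic identities lowers the exponent.

Two questions remain open. We do not know whether the constant $1/3$ is optimal when row and column relations are mixed. We also do not know whether the cubic bound holds when arbitrary quadratic identities are combined with shared products and partial sums.

## Appendix: Foundation of Lemma 1

Multiplied by $T$, identity (2) is homogeneous of degree two in the maximal minors of $(A\mid I_n)$. Multiplying this matrix on the left by a generic matrix shows that the identity holds for the maximal minors of every $n\times(m+n)$ matrix.

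Let $\pi:S\setminus T\to T\setminus S$ be a bijection. Take a matrix whose columns in $S$ form a basis, and whose column $\pi(a)$ repeats column $a$. Then $ST\ne0$, so some $P_i\ne0$. This proves the covering property:
$$\text{for every bijection }\pi\text{ there is an }i\text{ with }\pi(I_i)=J_i. \tag{14}$$

Term $i$ covers the fraction $1/\binom d{e_i}$ of all bijections. Since $1\le e\le e_i\le d/2$, we get $\sigma\ge\binom de\ge d\ge2$. If $e=2$, then $d\ge4$ and $ed^2\le6\binom d2\le6\sigma$. If $e\ge3$, then $d\ge6$ and $ed^2\le d^3/2\le6\binom d3\le6\sigma$.

Now suppose that $\sigma<\Delta^2/400$. Since $\sigma\ge d\ge\Delta$, we have $\Delta>400$. Call an index *heavy* if its line has at least $d/10$ marked cells, and *light* otherwise. The number $\gamma$ of heavy indices satisfies
$$\gamma\le20\sigma/d<\Delta/20.$$
We construct a random bijection $\pi$ that avoids all marked cells.

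1. Match each heavy index in turn, uniformly at random, to an unused light index on the other side, through an unmarked cell. There are always at least $\Delta-\gamma\ge\Delta'$ choices, where $\Delta'=0.95\Delta$.
2. At least $0.95d$ indices remain on each side, all light. By Hall's theorem they have a perfect matching through unmarked cells. Choose one uniformly at random.

No term with $e_i=1$ covers $\pi$. Fix a term $(I,J)$ with $2\le|I|\le d/2$. Let $I$ and $J$ contain $\eta_1$ and $\eta_2$ heavy indices, and put $e'=|I|-\eta_1-\eta_2$. The event $\pi(I)=J$ requires every pair of stage 1 to lie wholly inside or wholly outside $I\cup J$. Then $e'\ge0$ indices remain in each of $I$ and $J$.

Condition on such an outcome of stage 1. Suppose $\pi(I)=J$, and fix a remaining index $a\in I$. There are at least $0.95d-d/2-2d/10=d/4$ remaining indices $a'\notin I$ on the same side for which exchanging $\pi(a)$ and $\pi(a')$ still avoids marked cells.

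If $e'=1$, the resulting bijection determines $a'$ and $\pi$. So the conditional probability of $\pi(I)=J$ is at most $4/d$.

If $e'\ge2$, make such exchanges at two fixed remaining indices of $I$, with distinct partners. Each resulting bijection arises at most twice. The conditional probability is then at most
$$\frac2{(d/4)(d/4-1)}\le\frac{33}{\Delta^2}.$$

For $e'\le1$ we also use stage 1. The heavy indices of $I$ must be matched into the $\eta_1+e'$ light indices of $J$, and likewise with $I$ and $J$ interchanged. The probability of this is at most
$$\prod_{s=1}^{\eta_1}\frac{e'+s}{\Delta'}\ \prod_{s=1}^{\eta_2}\frac{e'+s}{\Delta'}.$$
Every factor is at most $1$. If $e'=0$, there are at least two factors, and the product is at most $4/\Delta'^2$. If $e'=1$, there is at least one factor, and the two stages together give at most $8/(\Delta'd)$.

In every case, $\pi(I)=J$ has probability at most $33/\Delta^2$. By (14),
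$$1\le33\sigma/\Delta^2<33/400,$$
a contradiction. ∎
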